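# Sharp norm criteria for the global convergence and worst-case rate of conjugate gradient methods under strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousif, Mohammed, Saleh and Elbashir (2022) proved sufficient descent and global convergence for conjugate gradient (CG) methods with $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$, $\mu\ge1$, under the strong Wolfe line search with $\sigma<1/(4\mu)$. In this paper, we treat every scale-invariant criterion $|\beta_k|\le\|g_k\|^2\Psi_k(\|g_{k-1}\|,\|d_{k-1}\|)$ with $\Psi_k$ nonincreasing in both arguments. The objective is bounded below and has a Lipschitz gradient. We determine exactly when such a criterion guarantees descent, and we attach to it a sequence $S_N$ defined by a scalar recursion. For an Armijo constant $\delta\le1/2$, all descent methods satisfying the criterion converge globally if and only if $S_N\to\infty$. Under a two-sided sufficient descent condition, the worst-case value of $\min_{k<N}\|g_k\|^2$ has order exactly $1/S_N$. In particular, the whole Fletcher–Reeves coefficient may be added to the bound of Yousif et al. when $4\mu\sigma(1+\sigma)\le1$. Moreover, we obtain convergent clipped versions of the Polak–Ribière–Polyak and Hestenes–Stiefel methods. Finally, sharpness is shown by examples in at most three variables.

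**Keywords:** Unconstrained optimization; Conjugate gradient methods; Strong Wolfe line search; Sufficient descent property; Global convergence; Worst-case rate

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Conjugate gradient (CG) methods suit large instances of (1.1) because they store only a few vectors. With $g_k=g(x_k)$, their iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots\tag{1.2}$$

We take step lengths $\alpha_k>0$ that satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1.4}$$

where $0<\delta<\sigma<1$. The search directions are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{1.5}$$

With $y_{k-1}=g_k-g_{k-1}$, the classical HS (Hestenes and Stiefel, 1952), FR (Fletcher and Reeves, 1964) and PRP (Polak and Ribière, 1969; Polyak, 1969) coefficients are

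$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

A method is *globally convergent* if $\liminf_k\|g_k\|=0$. It has the *sufficient descent property* if, for some $c>0$,

$$g_k^Td_k\le-c\|g_k\|^2\qquad\text{for all }k\ge0.\tag{1.6}$$

The PRP and HS methods can fail to converge (Powell, 1984), so one asks how large $|\beta_k|$ may safely be. Al-Baali (1985) proved (1.6) and global convergence for FR with $\sigma<1/2$. Gilbert and Nocedal (1992) extended this to $|\beta_k|\le\beta_k^{FR}$, and showed that this bound cannot be multiplied by a constant greater than one. Hu and Storey (1991) and Dai et al. (1999) allowed $|\beta_k|/\beta_k^{FR}$ to exceed one under a growth condition on products of these ratios. Dai (2010) gave the condition $\sum_k\prod_{j\le k}\beta_j^{-2}=\infty$, with an example showing that it is necessary in a certain sense. These last conditions concern the whole sequence of coefficients that the method generates.

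Iteration bounds are known for restarted CG methods (Chan-Renous-Legoubin and Royer, 2022; Mohammad et al., 2026). They are also known for PRP and FR with exact line search on strongly convex functions (Das Gupta et al., 2023).

Building on Yousif (2020), Yousif et al. (2022) proved (1.6) and global convergence, for a Lipschitz gradient and bounded level sets, whenever

$$|\beta_k|\le\mu\frac{\|g_k\|^2}{\|d_{k-1}\|^2},\qquad\mu\ge1,\qquad\sigma<\frac1{4\mu}.\tag{1.7}$$

In this paper, we place (1.7) and the Gilbert–Nocedal bound in the family

$$|\beta_k|\le\phi_k\!\left(\frac{\|d_{k-1}\|}{\|g_{k-1}\|}\right)\beta_k^{FR},$$

where $\phi_k(v)$ is nonincreasing and $v^2\phi_k(v)$ is nondecreasing. For every member of the family we find the exact condition for descent. We also find the exact condition for convergence of descent methods (necessity uses $\delta\le1/2$), and the worst-case rate up to a constant factor under two-sided sufficient descent. To our knowledge, the last two results are new for bounds that depend on $\|d_{k-1}\|$. For $f$ bounded below with a Lipschitz gradient, the consequences include the following.

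1. The bound (1.7) may be enlarged to
$$|\beta_k|\le\lambda\frac{\|g_k\|^2}{\|g_{k-1}\|^2}+\mu\frac{\|g_k\|^2}{\|d_{k-1}\|^2}\tag{1.8}$$
with $0\le\lambda\le1\le\mu$ and $4\mu\sigma(1+\lambda\sigma)\le1$. A larger $\sigma$ can destroy descent, and $\lambda>1$ can destroy convergence. The worst-case order of $\min_{k<N}\|g_k\|^2$ is $1/N$ for $\lambda<1$, which includes (1.7), and $1/\log N$ for $\lambda=1$.

2. A criterion with $\phi_k=\phi$ for all $k$ forces descent methods to converge exactly when
$$\int_1^\infty\frac{dv}{v+v^3(\phi(v)-1)_+}=\infty,\tag{1.9}$$
where $u_+=\max\{u,0\}$.

3. For descent methods, $\mu$ in (1.7) may be replaced by a nondecreasing sequence $\mu_k\ge1$ exactly when $\sum1/\mu_k=\infty$.

Section 2 contains the descent and convergence results. Section 3 applies them to the PRP and HS methods. Section 4 gives the examples that show the convergence results to be sharp.

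## 2. A family of criteria for sufficient descent and global convergence

A method stops if $g_k=0$, and then there is nothing to prove. We therefore assume $g_k\ne0$ and put

$$t_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad v_k=\frac{\|d_k\|}{\|g_k\|}.$$

The Cauchy–Schwarz inequality gives $t_k\le v_k$. The criterion is

$$|\beta_k|\le\phi_k(v_{k-1})\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad k\ge1.\tag{2.1}$$

Throughout, the functions $\phi_k:(0,\infty)\to[0,\infty)$ satisfy

$$\phi_k(v)\text{ is nonincreasing},\qquad v^2\phi_k(v)\text{ is nondecreasing}.\tag{2.2}$$

They are continuous, since $\phi_k(v)\ge\phi_k(v')\ge(v/v')^2\phi_k(v)$ for $v<v'$.

These are exactly the bounds $\|g_k\|^2\Psi_k(\|g_{k-1}\|,\|d_{k-1}\|)$ with $\Psi_k\ge0$ homogeneous of degree $-2$ and nonincreasing in each argument. Indeed, $\phi_k(v)=\Psi_k(1,v)$ and $v^2\phi_k(v)=\Psi_k(1/v,1)$. The bound (1.8) corresponds to $\phi_k(v)=\lambda+\mu/v^2$.

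A *run* is a sequence satisfying (1.2)–(1.5) and (2.1). It is a *descent run* if $t_k>0$ for all $k$.

### 2.1. The sufficient descent property

We use the following two-sided form of (1.6): for some $a\in[0,1)$,

$$|t_k-1|\le a\qquad\text{for all }k\ge0.\tag{2.3}$$

Set $a_0=0$ and, as long as $a_{k-1}<1$, set

$$a_k=\sigma\max\{t\phi_k(t):|t-1|\le a_{k-1}\}.\tag{2.4}$$

**Theorem 2.1:** *Let $k\ge1$ and suppose that $a_0,\dots,a_{k-1}<1$.*

*(i) Every run satisfies $|t_k-1|\le a_k$.*

*(ii) If $a_k\ge1$, there are a smooth function on $\mathbb R$, equal to $x^2$ for large $|x|$, and a run up to index $k$ with nonnegative coefficients such that $g_k\ne0$ and $g_k^Td_k\ge0$.*

*Hence (2.1) guarantees descent if and only if $a_k<1$ for all $k$.*

**Proof:** (i) We use induction in the manner of Al-Baali (1985), starting from $t_0=1$. By (1.5), (1.4), (2.1) and $v_{k-1}\ge t_{k-1}>0$,

$$|t_k-1|=\frac{|\beta_k|\,|g_k^Td_{k-1}|}{\|g_k\|^2}\le\sigma t_{k-1}\phi_k(v_{k-1})\le\sigma t_{k-1}\phi_k(t_{k-1})\le a_k.$$

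(ii) For $1\le j\le k$, let $t_{j-1}^*$ attain the maximum defining $a_j$, and put $t_k^*=1-a_k\le0$. Then $t_0^*=1$, $t_j^*>0$ for $j<k$, and

$$|t_j^*-1|\le a_j=\sigma t_{j-1}^*\phi_j(t_{j-1}^*).$$

Let $g_0=1$ and $g_j=\pm\sigma g_{j-1}$, with the plus sign exactly when $t_j^*\ge1$. Let $d_j=-t_j^*g_j$. Then (1.4) holds, and (1.5) holds with

$$0\le\beta_j=\frac{\sigma|t_j^*-1|}{t_{j-1}^*}\le\sigma^2\phi_j(t_{j-1}^*).$$

Since $v_{j-1}=t_{j-1}^*$ and $g_j^2/g_{j-1}^2=\sigma^2$, this is (2.1).

Put $x_0=f_0=0$, $x_{j+1}=x_j+2^j\operatorname{sign}d_j$ and $f_{j+1}=f_j+g_j(x_{j+1}-x_j)$. The points $x_0,\dots,x_k$ are distinct. So $x^2$ can be modified smoothly near them to have values $f_j$ and derivatives $g_j$ there. The resulting function satisfies (1.3). ∎

For the bound (1.8), the recursion can be analysed explicitly.

**Corollary 2.1:** *Let $\mu>0$ and $0\le\lambda\le\mu$. Then (1.8) guarantees descent if and only if $4\mu\sigma(1+\lambda\sigma)\le1$. In that case (2.3) holds with $a=1-c$, where*

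$$c=\frac{1+\sqrt{1-4\mu\sigma(1+\lambda\sigma)}}{2(1+\lambda\sigma)}.$$

**Proof:** The function $h(t)=\lambda t+\mu/t$ is convex. For $0\le a<1$,

$$h(1-a)-h(1+a)=2a\Big(\frac{\mu}{1-a^2}-\lambda\Big)\ge0.$$

So (2.4) reads $a_k=F(a_{k-1})$ with $F(a)=\sigma h(1-a)$. The map $F$ is nondecreasing, being a maximum over growing intervals. Its fixed points are the numbers $1-b$ with $b\in(0,1]$ and

$$(1+\lambda\sigma)b^2-b+\mu\sigma=0.$$

If the discriminant is nonnegative, then $c\in(0,1)$ is a root, and $a_k\le1-c$ by induction.

Conversely, suppose that all $a_k<1$. The sequence is nondecreasing, and $a_{k+1}<1$ gives $1-a_k>\mu\sigma$. It therefore converges to a fixed point in $[0,1)$, so the discriminant is nonnegative. ∎

For $\lambda=0$, this improves the descent constant $1-2\mu\sigma$ of Yousif et al. (2022). It also shows that their threshold $1/(4\mu)$ cannot be raised.

### 2.2. The global convergence

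**Assumption 2.1.** The function $f$ is bounded below, with $f(x_0)-\inf f\le\Delta$. Moreover, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in the level set $\{f\le f(x_0)\}$.

The level set need not be bounded. The first lemma is due to Zoutendijk (1970).

**Lemma 2.1:** *Under Assumption 2.1, every descent run satisfies*

$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}\le Z:=\frac{L\Delta}{\delta(1-\sigma)}.$$

**Proof:** By (1.4), $(1-\sigma)|g_k^Td_k|\le y_k^Td_k\le L\alpha_k\|d_k\|^2$. Insert this lower bound for $\alpha_k$ in (1.3) and sum. ∎

Call a sequence $(w_k)_{k\ge0}$ *admissible* if

$$w_0=1,\qquad1\le w_k\le1+w_{k-1}\,\phi_k\big(\sqrt{w_{k-1}}\big)^2\quad(k\ge1).\tag{2.5}$$

Define

$$S_N=\min_{w\text{ admissible}}\ \sum_{k=0}^{N-1}\frac1{w_k},\qquad S_\infty=\lim_{N\to\infty}S_N.\tag{2.6}$$

These numbers depend only on the criterion. The upper bound in (2.5) need not increase with $w_{k-1}$, so taking each $w_k$ as large as possible need not give the minimum.

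**Lemma 2.2:** *The minimum in (2.6) is attained, and $1=S_1\le S_2\le\cdots$. Moreover, $S_\infty<\infty$ if and only if some admissible sequence has $\sum1/w_k<\infty$.*

**Proof:** The constant sequence $1$ is admissible. Each coordinate is bounded, because $w_k\le1+\phi_k(1)^2w_{k-1}$, and the constraints are closed. So the admissible set is compact under coordinatewise convergence, and the minimum exists. Monotonicity and the "if" part are clear.

If $S_\infty<\infty$, let $w$ be a subsequential limit of minimizers as $N\to\infty$. Every partial sum of $\sum1/w_k$ is then at most $S_\infty$. ∎

The idea of the next two theorems is to turn a run with large gradients into an admissible sequence with a small sum. We use the following normalization.

**Lemma 2.3:** *Consider a descent run, on an initial range of indices where $\|g_k\|\ge\varepsilon>0$. Put*

$$V_k=\frac{\varepsilon\|d_k\|}{\|g_k\|^2},\qquad B_k=\frac{\varepsilon|\beta_k|\,\|d_{k-1}\|}{\|g_k\|^2},\qquad\zeta_k=\frac{|g_k^Td_k|}{\varepsilon\|d_k\|}.$$

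*Then $V_k\le v_k$ and $t_k=\zeta_kV_k$. For $k\ge1$,*

$$B_k\le\phi_k(v_{k-1})V_{k-1},\qquad B_k\le V_k+1,\qquad|t_k-1|\le\zeta_{k-1}B_k,\tag{2.7}$$

$$V_k^2\le1+2|t_k-1|+B_k^2.\tag{2.8}$$

**Proof:** The first two claims follow from the definitions. The first inequality in (2.7) is (2.1). The second is the triangle inequality for $\beta_kd_{k-1}=d_k+g_k$. The third follows from $|t_k-1|=|\beta_kg_k^Td_{k-1}|/\|g_k\|^2$ and (1.4).

Squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2=(2t_k-1)\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2.$$

Multiplying by $\varepsilon^2/\|g_k\|^4$ and using $\varepsilon\le\|g_k\|$ gives (2.8). ∎

The convergence theorem needs only descent, and it allows every $\sigma<1$. When each $\phi_k$ is a constant function, it is of the same type as the results of Hu and Storey (1991), Dai et al. (1999) and Dai (2010).

**Theorem 2.2:** *Suppose that Assumption 2.1 holds and $S_\infty=\infty$. Then every descent run satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

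**Proof:** Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$, and $\sum\zeta_k^2<\infty$ by Lemma 2.1. The first step follows an idea of Dai et al. (1999). By (2.7),

$$1\le t_k+|t_k-1|\le\zeta_kV_k+\zeta_{k-1}(V_k+1).$$

Hence $1/V_k\le2(\zeta_k+\zeta_{k-1})$ once $\zeta_{k-1}\le1/2$, and so

$$\sum_kV_k^{-2}<\infty.\tag{2.9}$$

Choose $K$ with $V_k\ge1$ for all $k\ge K$. Define

$$A_K=\max\{2,V_K^2\},\qquad A_k=A_{k-1}+2\zeta_{k-1}^2\quad(k>K).$$

These numbers increase to a finite limit $A$. Put $w_k=1$ for $k<K$ and $w_k=\max\{1,V_k^2/A_k\}$ for $k\ge K$. Since $w_K=1$, (2.5) holds for $k\le K$.

Let $k>K$ and $p=\sqrt{w_{k-1}}\,\phi_k(\sqrt{w_{k-1}})$. We have

$$\sqrt{w_{k-1}}\le V_{k-1}\le v_{k-1},\qquad V_{k-1}^2\le A_{k-1}w_{k-1}.$$

Thus (2.7) and (2.2) give $B_k\le\sqrt{A_{k-1}}\,p$. Using (2.8), (2.7), the Cauchy–Schwarz inequality and $A_k\ge2$, we obtain

$$V_k^2\le1+\big(\sqrt{A_{k-1}}\,p+\zeta_{k-1}\big)^2\le1+A_k\big(p^2+\tfrac12\big)\le A_k(1+p^2).$$

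So $w$ is admissible. Since $1/w_k\le A/V_k^2$ for $k\ge K$, (2.9) gives $\sum1/w_k<\infty$. This contradicts $S_\infty=\infty$. ∎

Under (2.3), the same quantity gives a rate.

**Theorem 2.3:** *Suppose that Assumption 2.1 holds. Then every run with (2.3) satisfies, for all $N\ge1$,*

$$\min_{0\le k<N}\|g_k\|^2\le\frac{L\Delta}{\delta(1-\sigma)(1-a)^4\,S_N}.\tag{2.10}$$

**Proof:** Let $\varepsilon=\min_{k<N}\|g_k\|$ and $c=1-a$. Put $w_k=\max\{1,c^2V_k^2\}$ for $k<N$ and $w_k=1$ for $k\ge N$. Since $V_0\le1$, we have $w_0=1$.

Let $1\le k<N$. As $c^2(1+2a)\le1$, (2.8) gives $w_k\le1+c^2B_k^2$. Admissibility therefore follows from

$$cB_k\le\sqrt{w_{k-1}}\,\phi_k\big(\sqrt{w_{k-1}}\big).\tag{2.11}$$

If $v_{k-1}\ge1$, then $cV_{k-1}\le\sqrt{w_{k-1}}\le v_{k-1}$, and (2.11) follows from (2.7) because $\phi_k$ is nonincreasing.

If $v_{k-1}<1$, then $w_{k-1}=1$. Since $v^2\phi_k(v)$ is nondecreasing and $v_{k-1}\ge t_{k-1}\ge c$,

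$$cB_k\le c\,v_{k-1}\phi_k(v_{k-1})\le\frac{c\,\phi_k(1)}{v_{k-1}}\le\phi_k(1),$$

which is again (2.11).

Finally, $\zeta_kV_k=t_k\ge c$ gives $1/w_k\le\zeta_k^2/c^4$ for $k<N$. By Lemma 2.1, $S_N\le Z/(c^4\varepsilon^2)$, which is (2.10). ∎

### 2.3. Explicit forms of the criteria

We first consider criteria that do not change with the iteration.

**Theorem 2.4:** *If $\phi_k=\phi$ for all $k$, then $S_\infty=\infty$ if and only if (1.9) holds.*

**Proof:** The function $\eta(s)=1/s+(\phi(\sqrt s)^2-1)_+$ is positive and nonincreasing on $(0,\infty)$. Put

$$I=\int_1^\infty\frac{ds}{s^2\eta(s)}=2\int_1^\infty\frac{dv}{v+v^3(\phi(v)^2-1)_+}.$$

On $[1,\infty)$ we have $(\phi-1)_+\le(\phi^2-1)_+\le(1+\phi(1))(\phi-1)_+$. So (1.9) is equivalent to $I=\infty$.

Suppose that $I<\infty$. Then $\phi>1$ everywhere, since otherwise $\eta(s)=1/s$ for large $s$. Hence $w_0=1$, $w_k=w_{k-1}(1+\eta(w_{k-1}))$ is an increasing admissible sequence. It satisfies

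$$\int_{w_{k-1}}^{w_k}\frac{ds}{s^2\eta(s)}\ge\frac{w_k-w_{k-1}}{\eta(w_{k-1})\,w_{k-1}w_k}=\frac1{w_k}.$$

Therefore $S_\infty\le1+I$.

Conversely, let $w$ be admissible with $\sum1/w_k<\infty$, so that $w_k\to\infty$. With $\Gamma=1+\eta(1)$,

$$w_k\le w_{k-1}(1+\eta(w_{k-1}))\le\Gamma w_{k-1}.$$

Define $G(u)=\int_1^u\big(s^2\eta(s/\Gamma)\big)^{-1}ds$. If $w_k>w_{k-1}$, then $\eta(s/\Gamma)\ge\eta(w_{k-1})$ on $[w_{k-1},w_k]$, and so

$$G(w_k)-G(w_{k-1})\le\frac{w_k-w_{k-1}}{w_{k-1}^2\eta(w_{k-1})}\le\frac1{w_{k-1}}.$$

If $w_k\le w_{k-1}$, the left side is nonpositive, so it is again at most $1/w_{k-1}$. Summing gives $I/\Gamma\le G(\infty)<\infty$. ∎

Next we let $\mu$ in (1.8) grow with $k$. The symbol $\asymp$ denotes equality up to positive factors depending only on $\lambda$.

**Theorem 2.5:** *Let $\phi_k(v)=\lambda+\mu_k/v^2$, where $\lambda\ge0$ and $1\le\mu_1\le\mu_2\le\cdots$. Then*

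$$S_N\asymp\begin{cases}1+\sum_{k=1}^{N-1}1/\mu_k,&\lambda<1,\\[2pt]1+\sum_{k=1}^{N-1}1/(k\mu_k),&\lambda=1,\\[2pt]1,&\lambda>1.\end{cases}$$

**Proof:** Recall that $S_N\ge1$. The upper bound in (2.5) is now

$$w_k\le1+\lambda^2w_{k-1}+2\lambda\mu_k+\mu_k^2/w_{k-1}.\tag{2.12}$$

*Case $\lambda<1$.* The sequence $w_0=1$, $w_k=\mu_k$ is admissible, which gives the upper estimate.

For the lower estimate, let $w$ be admissible. Put $R=\mu_k/w_{k-1}$, $q=\max\{\lambda^2,1/2\}$ and $\gamma=\log(1/q)>0$. By (2.12),

$$w_k/w_{k-1}\le\lambda^2+3R+R^2\le q(1+3R)^2.$$

Taking logarithms and dividing by $\mu_k$ gives

$$\frac\gamma{\mu_k}\le\frac6{w_{k-1}}+\frac{\log w_{k-1}-\log w_k}{\mu_k}.$$

Sum over $1\le k<N$. By summation by parts, the last terms have a nonpositive sum, because $\log w_0=0$, $\log w_k\ge0$ and $1/\mu_k$ is nonincreasing. Hence $6S_N\ge\gamma\sum_{k=1}^{N-1}1/\mu_k$.

*Case $\lambda=1$.* The sequence $w_k=1+\mu_1+\dots+\mu_k$ is admissible. It satisfies $w_k\ge j\mu_j$ with $j=\lceil k/2\rceil$ for $k\ge1$. So $S_N\le1+2\sum_{j=1}^{N-1}1/(j\mu_j)$.

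For the lower estimate, we show that every admissible sequence satisfies $w_k\le1+\mu_k^2+4k\mu_k$ for $k\ge1$. Put $W=1+\mu_k^2+4(k-1)\mu_k$. By induction, or by $w_0=1$ when $k=1$, we have $w_{k-1}\in[1,W]$. The convex function $u+\mu_k^2/u$ is at most $W+1$ at both ends of this interval. So (2.12) gives $w_k\le W+2+2\mu_k\le W+4\mu_k$, as required.

If $\mu_k\le k$, it follows that $w_k\le6k\mu_k$. If $\mu_k>k$, then $1/(k\mu_k)<1/k^2$. Hence $\sum_{k=1}^{N-1}1/(k\mu_k)\le6S_N+2$.

*Case $\lambda>1$.* The sequence $w_k=\lambda^{2k}$ is admissible. ∎

The next corollary needs no descent hypothesis. Each of parts (i) and (ii) contains the convergence theorem of Yousif et al. (2022).

**Corollary 2.2:** *Suppose that Assumption 2.1 holds and $\mu\ge1$. In each of the following cases, every run has the sufficient descent property and is globally convergent.*

*(i) The criterion is (1.8), with $0\le\lambda\le1$ and $4\mu\sigma(1+\lambda\sigma)\le1$. Here $\min_{k<N}\|g_k\|^2$ is $O(1/N)$ if $\lambda<1$, and $O(1/\log N)$ if $\lambda=1$.*

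*(ii) The criterion is $|\beta_k|\le\max\{\beta_k^{FR},\ \mu\|g_k\|^2/\|d_{k-1}\|^2\}$, with $\sigma\le1/(4\mu)$.*

*(iii) The criterion is given by $\phi_k(v)=\phi(v)=1+\mu v^{-2}\log^p(e+v)$, with $0\le p\le1$ and $3\sigma\phi(1/2)\le1$.*

**Proof:** Part (i) follows from Corollary 2.1 and Theorems 2.3 and 2.5.

In (ii), $\phi(v)=\max\{1,\mu/v^2\}$ satisfies (2.2). In (iii), (2.2) holds even for $0\le p\le2$, since then $p/((e+v)\log(e+v))<2/v$. In both cases $\sigma t\phi(t)\le1/2$ on $[1/2,3/2]$. So Theorem 2.1 gives (2.3) with $a=1/2$. The integral (1.9) diverges in both cases, and Theorems 2.2 and 2.4 apply. ∎

For $1<p\le2$ the integral (1.9) converges. By Theorem 4.1 below, the restriction $p\le1$ in (iii) is therefore sharp.

## 3. Clipped versions of the PRP and the HS methods

Yousif et al. (2022) reset the PRP or HS coefficient to zero when its modulus reaches the bound (1.7). They observe that the original methods are recovered as $\mu\to\infty$, at the price of $\sigma\to0$. We let the bound grow during the run while $\sigma$ stays fixed. By Theorem 2.1, descent must then be enforced separately.

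Given any criterion (2.1), put

$$b_k=\min\left\{\phi_k(v_{k-1})\beta_k^{FR},\ \frac{\|g_k\|^2}{2|g_k^Td_{k-1}|}\right\},\tag{3.1}$$

where the second entry is $+\infty$ if $g_k^Td_{k-1}=0$. Define

$$\beta_k^{CPRP}=\max\{-b_k,\min\{\beta_k^{PRP},b_k\}\},\qquad\beta_k^{CHS}=\max\{-b_k,\min\{\beta_k^{HS},b_k\}\}.\tag{3.2}$$

Clipping at $\pm\beta_k^{FR}$ is due to Gilbert and Nocedal (1992). Projecting the coefficient to enforce (1.6) is also a known safeguard; see Kimiaei and Babaie-Kafaki (2026), who in addition enforce $\|d_k\|\le C\|g_k\|$.

**Theorem 3.1:** *Suppose that Assumption 2.1 holds. For any $0<\delta<\sigma<1$, both methods (3.2) have the following properties.*

*(i) They satisfy (2.3) with $a=1/2$, and $\min_{k<N}\|g_k\|^2\le16Z/S_N$.*

*(ii) If all $\phi_k\ge1$, they coincide with the linear CG method on a strictly convex quadratic when the line searches are exact.*

*(iii) Let $f$ be strongly convex with modulus $m$, let $\kappa=L/m$, and let $\phi_k(v)\ge\mu_k/v^2$ with $\mu_k>0$. Then the unclipped coefficient can violate (2.1) only if $\|g_k\|<12\kappa^2\|g_{k-1}\|/\mu_k$.*

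**Proof:** (i) The second entry of (3.1) gives $|t_k-1|\le1/2$. Descent and (1.4) give $d_k^Ty_k>0$, so the next HS coefficient is defined. Now apply Theorem 2.3.

(ii) Along the linear CG iterates, $g_k^Td_{k-1}=0$ and $\beta_k^{PRP}=\beta_k^{HS}=\beta_k^{FR}\le b_k$. So no clipping occurs.

(iii) We have $\|y_{k-1}\|\le L\alpha_{k-1}\|d_{k-1}\|$ and $d_{k-1}^Ty_{k-1}\ge m\alpha_{k-1}\|d_{k-1}\|^2$. Hence $|\beta_k^{HS}|\le\kappa\|g_k\|/\|d_{k-1}\|$. Also,

$$d_{k-1}^Ty_{k-1}\le(1+\sigma)t_{k-1}\|g_{k-1}\|^2\le3\|g_{k-1}\|^2.$$

So both unclipped coefficients have modulus at most $3\kappa\|g_k\|/\|d_{k-1}\|$. Clipping does not increase the modulus, and therefore $v_k\le1+3\kappa\le4\kappa$ for all $k$. A violation of (2.1) now implies $\mu_k\|g_k\|<3\kappa\|d_{k-1}\|\le12\kappa^2\|g_{k-1}\|$. ∎

For example, take $\phi_k(v)=k^p/v^2$ with $0\le p\le1$. Both methods converge globally by Theorems 2.5 and 3.1. For $p<1$, they reach $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2/(1-p)})$ iterations. For $p>0$ and strongly convex $f$, the first entry of (3.1) acts only after a step that multiplies the gradient norm by $O(k^{-p})$.

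## 4. Worst-case examples

In this section, we show that Theorems 2.2 and 2.3 are sharp for every criterion. Both examples turn an admissible sequence $w$ back into a run. Define $\tau_k\in(0,\pi/2]$ by $\sin\tau_k=w_k^{-1/2}$.

**Lemma 4.1:** *Let $T_k$ be unit vectors with $T_k^TT_{k-1}=\cos\tau_k$ for $k\ge1$. Put $d_k=\sqrt{w_k}\,T_k$, $g_0=-T_0$ and, for $k\ge1$,*

$$g_k=\sqrt{w_k-1}\,T_{k-1}-\sqrt{w_k}\,T_k,\qquad\beta_k=\sqrt{(w_k-1)/w_{k-1}}.$$

*Then $\|g_k\|=1$, $g_{k+1}^Td_k=0$, $g_k^TT_k=-\sin\tau_k$ and $t_k=1$. Moreover, (1.4), (1.5) and (2.1) hold.*

**Proof:** The identities follow by substituting $\sqrt{w_k}\cos\tau_k=\sqrt{w_k-1}$, and they give (1.4). Relation (1.5) is immediate. Since $v_{k-1}=\sqrt{w_{k-1}}$ and $\beta_k^{FR}=1$, (2.1) is the upper bound in (2.5). ∎

The first example spirals towards a circle. Radially symmetric planar functions were used to study FR by Powell (1977). Failure for a constant $\phi_k>1$ is the result of Gilbert and Nocedal (1992) mentioned in Section 1.

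**Theorem 4.1:** *Suppose that $S_\infty<\infty$ and $\delta\le1/2$. There are a function $f\in C^\infty(\mathbb R^2)$, with bounded Hessian and bounded level sets, and a run with $\beta_k\ge0$, $t_k=1$ and $\|g_k\|=1$ for all $k$.*

**Proof:** By Lemma 2.2, take an admissible $w$ with $\sum1/w_k<\infty$. Let $J$ be the rotation by $\pi/2$. Apply Lemma 4.1 with any unit vector $T_0$ and

$$T_k=\cos\tau_k\,T_{k-1}+\sin\tau_k\,JT_{k-1}.$$

For $k\ge1$ we get $g_k=-JT_{k-1}$, so $g_k^Tg_{k+1}=\cos\tau_k$. Expanding $g_k$ in the orthonormal basis $g_{k+1},T_k$ gives

$$\cos\tau_k\,g_{k+1}=g_k+\sin\tau_k\,T_k.\tag{4.1}$$

Choose $K\ge1$ with $w_k\ge2$ for $k\ge K$. Put $r_K=1$ and $r_{k+1}=r_k\cos\tau_k$ for $k\ge K$. Since $\sum\sin^2\tau_k<\infty$, the $r_k$ decrease to some $r>0$.

For $k\ge K$, let $x_k=r_kg_k$ and $f_k=r_k$. The function $\|x\|$ has value $f_k$ and gradient $g_k$ at $x_k$. By (4.1), $x_{k+1}-x_k=r_k\sin\tau_k\,T_k$ is a positive multiple of $d_k$. Also,

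$$f_k-f_{k+1}=r_k(1-\cos\tau_k)\ge\tfrac12r_k\sin^2\tau_k=-\tfrac12g_k^T(x_{k+1}-x_k),$$

which gives (1.3).

For $k=K-1,\dots,0$, put $x_k=x_{k+1}-\ell_kT_k$ and $f_k=f_{k+1}+\ell_k\sin\tau_k$. Here $\ell_k>0$ is chosen so large that $\|x_k\|\ge\|x_{k+1}\|+3$. These steps also satisfy (1.3).

Let $H$ be smooth and equal to $\|x\|$ for $\|x\|\ge r/2$. Let $\chi$ be smooth, supported in the unit disc, and equal to one near the origin. Define

$$f(x)=H(x)+\sum_{k<K}\chi(x-x_k)\big[f_k+g_k^T(x-x_k)-H(x)\big].$$

The supports of the summands are disjoint and lie in $\{\|x\|\ge3\}$. So $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for every $k$. Finally, $f=\|x\|$ outside a compact set, so its Hessian and level sets are bounded. ∎

The second example follows the familiar approach of building a worst-case function by interpolation (for example, Cartis et al., 2010). We use the following explicit form of Wells's extension theorem.

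**Lemma 4.2** (Azagra et al., 2018, Theorem 3.4): *Let $M>0$, and let finitely many triples $(x_i,f_i,g_i)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy, for all $i,j$,*

$$\big|f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i)\big|\le\frac M4\|x_j-x_i\|^2-\frac1{4M}\|g_j-g_i\|^2.\tag{4.2}$$

*Put $Q(x)=\min_i\{f_i+g_i^T(x-x_i)+\frac M2\|x-x_i\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then*

$$f=\operatorname{conv}\big(Q+\tfrac M2\|\cdot\|^2\big)-\tfrac M2\|\cdot\|^2$$

*has an $M$-Lipschitz gradient, and $f(x_i)=f_i$, $\nabla f(x_i)=g_i$.*

The formula shows that $f$ dominates every convex minorant of $Q$. Hence $\inf f\ge\inf Q$. Since $Q(x)\ge\|x\|-C$ for some constant $C$, the level sets of $f$ are bounded.

**Theorem 4.2:** *Let $0<\delta<\sigma<1$, $L>0$, $\Delta>0$ and $N\ge1$. For every criterion (2.1), there are a function on $\mathbb R^3$, with bounded level sets and satisfying Assumption 2.1, and a run with $\beta_k\ge0$ and $t_k=1$ such that*

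$$\|g_k\|^2=\frac{L\Delta}{23\,S_N}\qquad\text{for }0\le k<N.$$

**Proof:** Let $w$ attain $S_N$. We place the iterates on a discrete helix. Define $\theta_k\in(0,\pi/2]$ by $\cos^2\theta_k=\cos\tau_k$, so that $\theta_k\le\tau_k$. Put

$$\omega_0=0,\qquad\omega_k=\omega_{k-1}+2\theta_k,\qquad T_k=\tfrac1{\sqrt2}(\cos\omega_k,\ \sin\omega_k,\ 1)^T.$$

Then $T_k^TT_{k-1}=\cos^2\theta_k=\cos\tau_k$, and Lemma 4.1 applies.

*The gradients change slowly.* For $k\ge1$ we have $T_k-T_{k-1}=2\sin(\tau_k/2)\,e_k$, where

$$e_k=\big(-\sin(\omega_k-\theta_k),\ \cos(\omega_k-\theta_k),\ 0\big)^T.$$

By Lemma 4.1, $-g_k^Te_k=\sin\tau_k/(2\sin(\tau_k/2))=\cos(\tau_k/2)$. Hence $\|g_k+e_k\|\le\tau_k/2$. Also $\|e_{k+1}-e_k\|\le\theta_k+\theta_{k+1}$. With $\ell_k=\tau_k+\tau_{k+1}$, the triangle inequality gives

$$\|g_{k+1}-g_k\|\le\tfrac32\ell_k.\tag{4.3}$$

This also holds for $k=0$, since $\tau_0=\pi/2$ and $\|g_1-g_0\|=\sqrt2$.

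*The data can be interpolated.* Put $x_0=0$, $f_0=0$ and, for $0\le k\le N-2$,

$$x_{k+1}=x_k+\ell_kT_k,\qquad f_{k+1}=f_k+\ell_kg_k^TT_k.$$

These steps satisfy (1.2) and (1.3). For $i<j<N$, let $s=\sum_{k=i}^{j-1}\ell_k$. The third coordinate gives $\|x_j-x_i\|\ge s/\sqrt2$. By (4.3), $\|g_j-g_i\|\le\frac32s$, and $\|g_k-\frac12(g_i+g_j)\|\le\frac34s$ for $i\le k\le j$. So the left side of (4.2) equals

$$\Big|\sum_{k=i}^{j-1}\ell_k\big(g_k-\tfrac12(g_i+g_j)\big)^TT_k\Big|\le\tfrac34s^2.$$

For $M=7$, the right side of (4.2) is at least $(\frac78-\frac9{112})s^2>\frac34s^2$. Lemma 4.2 provides an interpolant $f$ with a $7$-Lipschitz gradient and bounded level sets.

*The total decrease is small.* Since $\tau_k\le\frac\pi2\sin\tau_k$,

$$f_0-f_{N-1}\le\frac\pi2\sum_{k=0}^{N-2}(\sin\tau_k+\sin\tau_{k+1})\sin\tau_k\le\pi S_N.$$

Also $\inf f\ge\inf Q=f_{N-1}-\frac1{14}$. As $S_N\ge1$, we obtain $f(x_0)-\inf f\le\frac{23}7S_N$.

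*Scaling.* Replace $f(x)$ by $Af(x/R)$ and $x_k$ by $Rx_k$, where $A=7\Delta/(23S_N)$ and $R^2=7A/L$. Gradients and directions are both multiplied by $A/R$, so the scaled sequence is a run with the same $\beta_k$ and $t_k$. Assumption 2.1 holds, and $\|g_k\|^2=A^2/R^2=L\Delta/(23S_N)$ for $k<N$. The run may be continued with $\beta_k=0$ for $k\ge N$ and any strong Wolfe steps. Such steps exist because $f$ is bounded below and $\delta<\sigma$. ∎

Fix $a\in[0,1)$, and take the supremum over all functions satisfying Assumption 2.1, in any dimension, and all runs satisfying (2.3). Theorems 2.3 and 4.2 give

$$\frac{L\Delta}{23\,S_N}\le\sup\ \min_{0\le k<N}\|g_k\|^2\le\frac{L\Delta}{\delta(1-\sigma)(1-a)^4\,S_N}.$$

The ratio of the two bounds depends only on $\delta$, $\sigma$ and $a$.

## 5. Conclusions

In this paper, we analysed all criteria (2.1)–(2.2) under the strong Wolfe line search and Assumption 2.1. Descent is guaranteed exactly when the recursion (2.4) stays below one. For $\delta\le1/2$, all descent runs converge globally exactly when $S_\infty=\infty$. Under (2.3), the worst-case value of $\min_{k<N}\|g_k\|^2$ has order $L\Delta/S_N$.

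As a result, the theorem of Yousif et al. (2022) holds without bounded level sets and with a rate of exact order $1/N$. Convergence persists for larger coefficients, up to the limits found in Theorems 2.4 and 2.5. The sharpness statements concern the class of all methods allowed by a criterion, so a particular method in the class may do better. The practical performance of the methods (3.2) has not been tested here.
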